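\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tb}{\overline{\mathbb{T}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\title{Likelihood inference for processes observed on random time sets:\\ a necessary and sufficient condition for ignorability}
\author{Claude}
\date{Autonomous unpublished manuscript}

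\begin{document}
\maketitle

\begin{abstract}
When a process is observed on a random set of times, the likelihood is usually computed as if that set had been fixed. Commenges and G\'egout-Petit justified this under a condition on compensators, CAR(DYN), assuming countably many possible observation sets, finitely many switches and equivalent measures. We remove the three assumptions. We construct one version of the fixed-design likelihood ratio which is correct for every mechanism satisfying a weaker condition, CAR(SEQ). The process is any c\`adl\`ag process, and the response indicator need only have right limits. We then prove a converse: all such versions are correct for a given mechanism if and only if it has an observable density with respect to a CAR(SEQ) mechanism. Two counterexamples show that static coarsening at random is not enough, and that right limits cannot be dispensed with even at a single time.
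\end{abstract}

\tableofcontents

\section{Introduction}

In a cohort study the times at which a subject is seen often depend on what was seen before. The analyst nevertheless writes the likelihood of a fixed design and inserts the realized times. Rubin \cite{Rubin} showed that this is legitimate for a finite vector whose components are missing at random (MAR). The theory was extended to coarsening at random (CAR) in \cite{HR,JK,GLR}, and the necessity of such conditions was studied in \cite{LC,Jaeger}. Farewell, Daniel and Seaman \cite{FDS} gave a formulation by stopping sets, which uses a dominating law making data and responses independent. A different, frequentist, notion of ignorability is considered in \cite{MKS}.

For a process $X$ in continuous time, Commenges and G\'egout-Petit \cite{CG} describe observation by a response indicator process $R$. Their main theorem states that the mechanism is ignorable under CAR(DYN): the compensator of the switches of $R$ does not change when the whole of $X$ is added to the observed past. They assume equivalent measures and finitely many switches. They also assume that $R$ takes countably many values (their Assumption A1), which excludes a single visit time with a density. The reason for A1 is that each fixed-design likelihood is defined only up to a null set, and an adaptive design may lie in the union of these null sets with probability one.

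In discrete time this difficulty is understood. It is related to the policy independence of conditional laws in stochastic control \cite{Wits}, and it was treated for Gaussian sequential designs in \cite{BBG}. The closest result we know is due to Benning \cite{Benning}. He shows that suitable conditional distributions of a continuous random function can be evaluated at finitely many sequentially chosen points as if these were fixed. His points lie in a general space and need not be ordered in time. To our knowledge, this has not been done for general processes with jumps, observed on windows opened and closed in continuous time, and no converse is known in that setting.

The aim of this paper is to settle both directions. Theorem \ref{main} and Corollary \ref{lik} give ignorability without A1, without domination, and with switches allowed to explode. Theorem \ref{iff} identifies all the ignorable mechanisms. The difficulty there is that the sequential mechanisms form an undominated family, so a dominating member has to be constructed.

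We borrow several ideas. Lemma \ref{proj} is a variant of Knight's prediction process \cite{Knight}. Projections for filtrations that are not right-continuous belong to the theory of \cite{Lenglart}; we prove what we need because the versions must be measurable in the law. Lemma \ref{mult} adapts the multiplicative decomposition of a random time (see \cite{Kardaras}), and its use is close in spirit to the num\'eraire of \cite{LRR}. The counterexamples adapt the conditioning paradox of Kac and Slepian \cite{KS} and Tsirelson's equation \cite{Yor}.

Section 2 collects the probabilistic tools and section 3 describes the coarsening model. Section 4 formulates the problem of versions. Section 5 shows that static conditions do not solve it, and section 6 contains the main results. Section 7 gives applications and section 8 concludes. The longer proofs are in the appendices.

\section{Conditional laws at a random time}

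Let $\W$ be a Polish space and $\D$ the Skorohod space of c\`adl\`ag paths from $[0,\infty)$ to $\mathbb R^d$. We write $\PP(\cdot)$ for a space of probability measures with the weak topology. Paths are extended by $0$ to $[-1,0)$ and filtrations start at $-1$, so that time $0$ needs no special treatment. We put $0\cdot\infty=0$.

A decision at time $t$ can be taken before or after the reading at $t$. We therefore double each time:
\[
\T=\{t,\,t{+}:\ t\ge0\},\qquad t<t{+}<u\ \text{ for real }u>t,\qquad \Tb=\T\cup\{\infty\}.
\]
The Borel structure is that of a disjoint union, and $|t|=|t{+}|=t$. For $z\in\D$, let $z^{t+}$ be the path stopped at $t$. Let $z^t$ be the path equal to $z$ before $t$ and to $z_{t-}$ from $t$ on, and let $z^\infty=z$. Thus $z^s$ codes the values of $z$ at real times smaller than $s$.

Consider a standard Borel probability space carrying an initial information $H$, with values in a standard Borel space, and a path $Z\in\D$. Let $(\G_t)$ be the usual augmentation of $\sigma(H,Z_u;u\le t)$.

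\begin{Definition}
A Borel process $(c_s)_{s\in\Tb}$ is \emph{causal} if, on some Borel set of probability one, $c_s$ is determined by $(H,s,Z^s)$ for all $s$. A finite random measure $A$ on $\Tb$ is \emph{non-anticipating} for $(H,Z)$ if, on some Borel set of probability one, its restriction to $[0,s]$ is determined by $(H,s,Z^s)$ for all $s$. A random measure with marks in a finite set is non-anticipating if each of its components is.
\end{Definition}

The following standard facts will be used; see \cite{DM,JS}, and \cite[Chapter 7]{BS} for ii).
\begin{enumerate}
\item[i)] (Blackwell.) A numerical Borel function which is constant on the fibres of a Borel map $\varphi$ between standard Borel spaces is a Borel function of $\varphi$. So a causal process is a Borel function of $(H,s,Z^s)$ outside a null set.
\item[ii)] For such a $\varphi$, the conditional law $\nu(\cdot\mid\varphi=y)$ has a version which is Borel in $(\nu,y)$.
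\item[iii)] Up to indistinguishability, the predictable processes are the Borel functions of $(H,t,Z^t)$.
\item[iv)] If $A$ is a predictable increasing process and $\phi\ge0$, then $\E\int\phi\,dA$ is unchanged when $\phi$ is replaced by its predictable projection. For bounded $f$ and a predictable time $\rho$, the left limit at $\rho$ of the martingale $\E[f\mid\G_t]$ is $\E[f\mid\G_{\rho-}]$ on $\{\rho<\infty\}$.
\item[v)] (Dol\'eans.) A finite measure on the predictable $\sigma$-field which vanishes on evanescent sets has the form $\E\int\cdot\,dA$, with $A$ predictable and increasing.
\item[vi)] A predictable set covered by countably many graphs of stopping times is, up to evanescence, a countable disjoint union of graphs of predictable times. The set $\{p<1\}$ is such a union, where $p$ is the predictable projection of $1_{\{\Delta Z=0\}}$.
\end{enumerate}

The next two lemmas extend iv) and v) to $\Tb$. They are proved in Appendix A.

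\begin{Lemma}[Projection]\label{proj}
There is a Borel map $\kappa:\PP(\W\times\D)\times\Tb\times\D\to\PP(\W\times\D)$ with the following property. Let $\nu$ be any law of the coordinates $(W,Z)$, with $H$ constant. For every non-anticipating $A$ and every Borel $\phi_s(w,z)\ge0$,
\begin{equation}\label{eqproj}
\E_\nu\int\phi_s\,A(ds)=\E_\nu\int\Big(\int\phi_s\,d\kappa(\nu,s,Z^s)\Big)A(ds).
\end{equation}
\end{Lemma}

A causal weight $c_s\ge0$ may be inserted on both sides: apply the lemma to $(c\wedge n)A$ and let $n\to\infty$.

Call a Borel set $B$ of triples $(h,s,z)$ \emph{evanescent} if, outside a null set, there is no $s$ with $(H,s,Z^s)\in B$.

\begin{Lemma}[Representation]\label{rep}
Let $n$ be a finite measure on $\{(h,s,z):z=z^s\}$ which vanishes on evanescent sets. There is a non-anticipating $A$ such that $n(B)=\E\int1_B(H,s,Z^s)A(ds)$ for all Borel $B$.
\end{Lemma}

\section{A coarsening model with unrestricted switching}

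\subsection{The response process and its changes}

The complete data are a random element $W$ of $\W$, and $X\in\D$ is a Borel function of $W$. One may take $W=X$, or add latent variables. The response process $R$ takes values in $\M=\{0,1\}^d$, and component $j$ of $X_t$ is observed when component $j$ of $R_t$ is $1$. Products such as $R_tX_t$ are componentwise.

Our only assumption on the paths of $R$ is that they have right limits $R_{t+}$. Then $R$ is a function on $\T$. We list its changes, indexed by countable ordinals, as follows:
\[
S_0=0,\qquad M_\alpha=R_{S_\alpha},\qquad S_{\alpha+1}=\min\{s>S_\alpha:R_s\ne M_\alpha\},\qquad S_\lambda=\sup_{\alpha<\lambda}|S_\alpha|
\]
for limit ordinals $\lambda$, with $\min\emptyset=\infty$ and $R_\infty=0$. The minimum exists because $R$ is constant on an interval to the right of each real time. Conversely, consider any such sequence which increases strictly until it reaches $\infty$, with $M_{\alpha+1}\ne M_\alpha$ when $S_{\alpha+1}<\infty$. It is the list of changes of the path equal to $M_\alpha$ on $[S_\alpha,S_{\alpha+1})$, and this path has right limits.

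By a \emph{law} we mean a joint law of $W$ and of the variables $(S_\alpha,M_\alpha)$. The non-increasing function $\alpha\mapsto\E e^{-|S_\alpha|}$ on the countable ordinals is eventually constant. Since $|S_{\alpha+2}|>|S_\alpha|$ when $S_\alpha<\infty$, each law has a countable $\gamma$ with $S_\gamma=\infty$ a.s. Each law therefore lives on a standard Borel space.

\begin{Example}[Visits and hospital stays]
An isolated measurement of a marker at time $t$ gives two changes, at $t$ and $t{+}$. Continuous monitoring during a stay $[a,b)$ gives changes at $a$ and $b$. If the stay is $[a,b]$, the changes are at $a$ and $b{+}$.
\end{Example}

\subsection{Histories and records}

Put $Z_\alpha=M_\alpha X1_{[|S_\alpha|,\infty)}$. This is what would be read from $S_\alpha$ on if no further change occurred. The \emph{history} at change $\alpha$ is
\[
H_\alpha=\Big((S_\beta,M_\beta)_{\beta\le\alpha},\ (Z_\beta^{S_{\beta+1}})_{\beta<\alpha}\Big).
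\]
It contains the new state $M_\alpha$ but not yet the readings made in that state. When $\alpha$ is $0$ or a limit, $H_{\alpha-}$ denotes $H_\alpha$ without $M_\alpha$; it generates $\bigvee_{\beta<\alpha}\sigma(H_\beta)$.

The \emph{record} is $O=(R,RX)$. On $\{S_\gamma=\infty\}$, the record and $H_\gamma$ determine each other, by right-continuity of $X$. A function of the record is called measurable if, for each countable $\gamma$, it is a Borel function of $H_\gamma$ on that set. We write $\Ob$ for the corresponding $\sigma$-field. For records with finitely many changes this is ordinary Borel measurability.

\section{Ignorability and the choice of versions}

Let $\mu$ be the law of $W$. A \emph{fixed design} is a law under which $R$ equals a given path $r$.

\begin{Definition}[Common version]
Let $\mathcal C$ be a class of laws with $W$-marginal $\mu$ which contains the fixed designs. A measurable map $\pi$ from records to $\PP(\W)$ is a \emph{common version} for $\mathcal C$ if $P(W\in\cdot\mid\Ob)=\pi(O)$, $P$-a.s., for every $P\in\mathcal C$.
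\end{Definition}

Suppose that $\mu$ is replaced by $f\mu$ and that the conditional law of $R$ given $W$ is kept. The observed likelihood ratio is then $\E_P[f(W)\mid\Ob]=\int f\,d\pi(O)$. For a fixed design this is a version of the ratio $\LL_{\mathcal X^r}$ of \cite{CG}, where $\mathcal X^r=\sigma(rX)$. A common version thus selects the fixed-design likelihoods in such a way that the realized path of $R$ can be substituted for $r$, whichever mechanism of $\mathcal C$ is at work.

\begin{Example}[A visit scheduled from a marker]\label{ex}
Let $X_1$ have a continuous law and let $\Phi$ be the standard normal distribution function. The subject is seen at times $1$ and $V=2+\Phi(X_1)$. The set of records satisfying this relation is null under each fixed design, and it has probability one here. So a jointly measurable family of fixed-design likelihoods can be altered at will on all the records that actually occur. Moreover, no law with the same marginal making $R$ and $X$ independent dominates this one.
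\end{Example}

\section{Static conditions do not suffice}

Suppose that $R$ is a function of $X$ and that, for every $r$, the event $\{R=r\}$ is determined by $rX$. This is MAR in its strongest pointwise form. Under A1 it implies ignorability. Without A1 it does not, however the versions are chosen.

\begin{Proposition}\label{static}
There are a model of equivalent laws $\mu_\theta$ for a process with linear paths, and a family of one-visit mechanisms of this kind, with the following property. For $\theta\ne\theta_0$, no Borel function of the record is the observed likelihood ratio both for all these mechanisms and for all fixed designs.
\end{Proposition}

\begin{proof}
Let $X_t=X_0+\xi t$, where $X_0$ is uniform on $[-4,0]$ and independent of $\xi\in\{1,2\}$, and $\mu_\theta(\xi=2)=\theta\in(0,1)$. For $y\in(0,1)$, mechanism $y$ makes one visit, at $T_y=(y-X_0)/\xi$. It has the required form because $\{T_y=t\}=\{X_t=y\}$.

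Let $\ell(t,y)$ be the value of the supposed ratio for a visit at $t$ with reading $y$, and restrict attention to $(1,2)\times(0,1)$. On this rectangle $y-\xi t\in(-4,0)$. The density of $X_t$ at $y$ is therefore $1/4$, so for every $t$ we have $\ell(t,y)=1$ for almost all $y$. The density of $T_y$ at $t$ is $(1+\theta)/4$, so for every $y$ we have $\ell(t,y)=(1+\theta)/(1+\theta_0)$ for almost all $t$. This contradicts Fubini's theorem.
\end{proof}

\section{Dynamical conditions}

\subsection{The condition CAR(SEQ)}

\begin{Definition}[CAR(SEQ)]
A law satisfies CAR(SEQ), or is \emph{sequential}, if:
\begin{enumerate}
\item[(a)] for every $\alpha$, the conditional law $F_\alpha$ of $(S_{\alpha+1},M_{\alpha+1})$ given $(H_\alpha,W)$ is non-anticipating for $(H_\alpha,Z_\alpha)$;
\item[(b)] when $\alpha$ is $0$ or a limit, $M_\alpha$ and $W$ are independent given $H_{\alpha-}$.
\end{enumerate}
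\end{Definition}

In words, each change is decided from the readings which precede it, possibly with randomization. Fixed designs are sequential.

To compare with \cite{CG}, list the distinct values of $|S_\alpha|$ as $V_\beta$, and put $\eta_\beta=(R_{V_\beta},R_{V_\beta+})$ and $N^{\beta,\eta}_t=1_{\{V_\beta\le t,\,\eta_\beta=\eta\}}$. Let $\Ob_t$ be generated by these processes and by the readings up to $t$, and let $\FF^*_t=\sigma(W)\vee\Ob_t$. We say that CAR(DYN) holds if each $N^{\beta,\eta}$ has the same compensator in $(\Ob_t)$ and in $(\FF^*_t)$. For $W=X$ and finitely many switches this is the condition of \cite{CG}, the initial state being counted as a mark at time $0$.

\begin{Proposition}\label{dyn}
CAR(DYN) implies CAR(SEQ).
\end{Proposition}

The proof is in Appendix B. The converse is false (section 7.2).

\subsection{One version for all sequential mechanisms}

\begin{thm}\label{main}
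There are Borel maps $\Pi_\alpha(\mu,h)\in\PP(\W)$ such that a law $P$ with $W$-marginal $\mu$ satisfies CAR(SEQ) if and only if, for all $\alpha$,
\begin{equation}\label{post}
P(W\in\cdot\mid H_\alpha)=\Pi_\alpha(\mu,H_\alpha)\quad\text{a.s.}
\end{equation}
The sequence $\Pi_\alpha(\mu,H_\alpha)$ is constant once $S_\alpha=\infty$. Its final value $\Pi(\mu,O)$ is a common version for the class of all sequential laws with marginal $\mu$.
\end{thm}

\begin{proof}
\emph{Construction.} Put $\Pi_0=\mu$. Given $\Pi_\alpha$ and a history $h$, let $\nu_h$ be the law of $(W,Z_\alpha)$ when $W$ has law $\Pi_\alpha(\mu,h)$ and $(S_\alpha,M_\alpha)$ is read from $h$. It is Borel in $(\mu,h)$. Write a value of $H_{\alpha+1}$ as $(h,s,m,z)$, and define
\[
\Pi_{\alpha+1}(\mu;h,s,m,z)=\text{the $\W$-marginal of }\kappa(\nu_h,s,z).
\]
For each limit $\lambda$ fix a sequence $\alpha_n\uparrow\lambda$. Let $\Pi_\lambda$ be the weak limit of the $\Pi_{\alpha_n}$ where it exists, and $\mu$ elsewhere. All these maps are Borel, and none involves a mechanism.

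If $S_\alpha=\infty$ then $Z_\alpha=0$, and \eqref{eqproj} with $A=\delta_\infty$ gives $\kappa(\nu_h,\infty,0)=\nu_h$. So the sequence is constant from $\alpha$ on.

\emph{Sufficiency.} We prove \eqref{post} by induction. For $\alpha=0$ it is (b). Assume it at $\alpha$. Then for almost every $h$, the conditional law of $(W,Z_\alpha)$ given $H_\alpha=h$ is $\nu_h$, and by (a) the measure $F_\alpha$ is non-anticipating under $\nu_h$. For Borel $f,\psi\ge0$,
\[
\E[f(W)\psi(H_{\alpha+1})\mid H_\alpha=h]=\sum_m\E_{\nu_h}\int f(W)\,\psi(h,s,m,Z^s)\,F_\alpha(ds,m).
\]
By Lemma \ref{proj} with the causal weight $\psi$, we may replace $f(W)$ on the right by its integral under $\Pi_{\alpha+1}(\mu;h,s,m,Z^s)$. This is \eqref{post} at $\alpha+1$.

At a limit $\lambda$, apply martingale convergence to a countable convergence-determining family of functions. It shows that $\Pi_{\alpha_n}$ converges weakly, a.s., to $P(W\in\cdot\mid H_{\lambda-})$. By (b) this is $P(W\in\cdot\mid H_\lambda)$. Finally, taking $\gamma$ with $S_\gamma=\infty$ a.s. gives $P(W\in\cdot\mid\Ob)=\Pi(\mu,O)$.

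\emph{Necessity.} Assume \eqref{post} for all $\alpha$. When $\alpha$ is $0$ or a limit, $\Pi_\alpha$ does not depend on $M_\alpha$, which gives (b). For (a), work on the space of $(H_\alpha,W,Z_\alpha)$. For each $m$, the law of $(H_\alpha,S_{\alpha+1},Z_\alpha^{S_{\alpha+1}})$ on $\{M_{\alpha+1}=m\}$ vanishes on evanescent sets. Let $A(\cdot,m)$ represent it as in Lemma \ref{rep}. For Borel $f,\psi\ge0$,
\begin{align*}
\E[f(W)\psi(H_\alpha,S_{\alpha+1},M_{\alpha+1})]
&=\E\int\Big(\int f\,d\Pi_{\alpha+1}(\mu;H_\alpha,s,m,Z_\alpha^s)\Big)\psi(H_\alpha,s,m)\,A(ds,dm)\\
&=\E\int f(W)\,\psi(H_\alpha,s,m)\,A(ds,dm).
\end{align*}
The first equality uses \eqref{post} at $\alpha+1$. The second uses \eqref{post} at $\alpha$ and Lemma \ref{proj}. Hence $F_\alpha=A$ a.s., and $F_\alpha$ is non-anticipating.
\end{proof}

We now turn to likelihood ratios between arbitrary laws. Say that $P_0$ and $P_1$ \emph{share a sequential mechanism} if the labelled mixture $\frac12(P_0\otimes\delta_0+P_1\otimes\delta_1)$ is sequential, the label being an unobserved part of the complete data. This holds when both laws are generated by the same rules and these rules satisfy (a) and (b) on every path. It also holds when $P_0$ is sequential and $P_1=f(W)P_0$. Indeed, conditional laws given $W$ and a history are then the same, and $P_0$-null sets are $P_1$-null.

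\begin{Corollary}[Ignorability without A1]\label{lik}
There is a jointly measurable function $\ell(\mu_1,\mu_0;o)\in[0,\infty]$ with the following property. Whenever $P_0$ and $P_1$ have marginals $\mu_0$ and $\mu_1$ and share a sequential mechanism,
\[
P_1(B)=\int_B\ell(\mu_1,\mu_0;O)\,dP_0+P_1\big(B\cap\{\ell(\mu_1,\mu_0;O)=\infty\}\big),\qquad B\in\Ob.
\]
In particular, for every fixed $r$ the function $\ell$ is a version of the likelihood ratio on $\mathcal X^r$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{main} on $\W\times\{0,1\}$ to $\bar\mu=\frac12(\mu_0\otimes\delta_0+\mu_1\otimes\delta_1)$. Let $q(o)$ be the mass that $\Pi(\bar\mu,o)$ gives to the label $1$. Then $q(O)=dP_1/d(P_0+P_1)$ on $\Ob$. Take $\ell=q/(1-q)$.
\end{proof}

In the model $P_{(\theta,\psi)}$ of \cite{CG}, the marginals $\mu_\theta$ are equivalent and the law of $R$ given $X$ depends only on $\psi$. Under CAR(DYN), Proposition \ref{dyn}, the corollary and the chain rule give
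\[
\LL_{\Ob}^{(\theta,\psi)/(\theta_0,\psi_0)}=\LL_{\Ob}^{(\theta_0,\psi)/(\theta_0,\psi_0)}\ \ell(\mu_\theta,\mu_{\theta_0};O)\quad\text{a.s.}
\]
The first factor is free of $\theta$. Restricted to an atom $\{R=r\}$, this is the main theorem of \cite{CG}. Here it holds on the whole space.

\subsection{A necessary and sufficient condition}

Theorem \ref{main} characterizes the mechanisms which can be ignored at every change. For the final analysis alone, less is needed. Fix $\mu$. Call a version \emph{admissible} if it is common to all sequential laws with marginal $\mu$. Call a set in $\Ob$ \emph{polar} if it is null for all these laws. By Theorem \ref{main}, the admissible versions are exactly the measurable maps equal to $\Pi(\mu,\cdot)$ outside a polar set. The validity of an analysis should not depend on which of them is used.

\begin{Definition}[Ignorability]\label{ign}
A law $P$ with marginal $\mu$ is \emph{ignorable} if $P(W\in\cdot\mid\Ob)=\pi(O)$ a.s. for every admissible version $\pi$.
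\end{Definition}

\begin{thm}\label{iff}
For any law $P$ with marginal $\mu$, the following are equivalent.
\begin{enumerate}
\item[(1)] $P$ is ignorable.
\item[(2)] $P$ vanishes on polar sets, and $P(W\in\cdot\mid\Ob)=\Pi(\mu,O)$ a.s.
\item[(3)] $P=g(O)\,Q$ for a measurable $g\ge0$ and a sequential law $Q$ with marginal $\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
Weighting by a function of $O$ does not change conditional laws given $\Ob$, so (3) implies (1).

Assume (1). If $\W$ is a single point, every law is sequential and (2) holds. Otherwise, redefine $\Pi$ on a polar set as $\delta_w$, and then as $\delta_{w'}$ with $w'\ne w$. Both versions are admissible, so they agree $P$-a.s. The set is therefore $P$-null, and (2) holds.

Assume (2). Proposition \ref{dom} in Appendix C gives a sequential $Q$ with marginal $\mu$ such that $P\ll Q$ on $\Ob$. Let $g(O)$ be the density. The laws $P$ and $g(O)Q$ agree on $\Ob$, and under both the conditional law of $W$ is $\Pi(\mu,O)$. So they are equal.
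\end{proof}

\begin{Remark}
Since $P$ and $Q$ have the same marginal, $g(O)$ is the conditional likelihood ratio of $R$ given $W$. Thus (3) is the static condition CAR(TCMP) of \cite{CG}, \emph{relative to a sequential reference law}.

Under A1, Definition \ref{ign} reduces to MAR. If $P(R=r\mid W)$ is a function of $rX$ for each $r$, then (3) holds with $R$ independent of $W$ under $Q$. Conversely, (2) gives $P(dw,R=r)=P(R=r\mid rX)\,\mu(dw)$ for each atom $r$. Without A1, independent reference laws are too few (Example \ref{ex}) and arbitrary MAR reference laws are too many (Proposition \ref{static}).
\end{Remark}

\begin{Remark}
A mechanism which charges a polar set may still agree with some particular convention on that set. Proposition \ref{static} shows that no convention serves all MAR mechanisms.
\end{Remark}

\subsection{Right limits are needed}

Our results allow switches to accumulate from the left in any manner. One accumulation from the right is enough to defeat them.

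\begin{Proposition}\label{tsi}
There are a model of equivalent laws and two mechanisms, with $R$ having right limits except at $0$, such that:
\begin{enumerate}
\item[(1)] under both, each visit time is the same fixed function of the preceding visit time and reading;
\item[(2)] $\bigcap_{t>0}\Ob_t$ is trivial;
\item[(3)] no function of the record is the observed likelihood ratio for both.
\end{enumerate}
\end{Proposition}

By (1) the visits are predictable, so each has the same compensator in $(\Ob_t)$ and in $(\FF_t^*)$.

\begin{proof}
Let $\xi,Y_1,Y_2,\dots$ be independent bits, with $Y_n$ fair and $\mu_\theta(\xi=1)=\theta\in(0,1)$. Put $X=2^{-n}Y_n$ on $[2^{-n},2^{1-n})$ for $n\ge1$, $X=\xi$ on $[2,\infty)$, and $X=0$ elsewhere. This process is c\`adl\`ag. The visits are at the times $2^{-n}(1+C_n/2)$, $n\ge0$, where
\[
C_n=C_0+Y_1+\dots+Y_n\pmod 2 .
\]
The first mechanism has $C_0=\xi$ and the second has $C_0=1-\xi$.

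Under both, $C_{n-1}=C_n+Y_n \pmod 2$, which is (1). The variables $(C_n)_{n\ge1}$ are independent fair bits, and $\bigcap_{t>0}\Ob_t$ is their tail $\sigma$-field, which gives (2). The record is equivalent to $(C_0,Y_1,Y_2,\dots)$, and at $\theta_0=1/2$ it has the same law under the two mechanisms. On $\{C_0=1\}$ the likelihood ratio is $2\theta$ under the first and $2(1-\theta)$ under the second. This gives (3) for $\theta\ne1/2$.
\end{proof}

In this example the readings never involve $\xi$, yet the schedule reveals it.

\section{Applications}

\subsection{Follow-up driven by a marker}

Suppose that visits occur with an intensity depending on the last marker value. Suppose also that an abnormal value starts continuous monitoring, which ends when the marker returns to a target range. These rules are non-anticipating. The visit times have densities, so A1 fails, but Corollary \ref{lik} applies. The marker need not be Markov or Gaussian. If it is a diffusion with unknown volatility, the laws on a window may be mutually singular, and this too is covered.

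The proofs of Theorems \ref{main} and \ref{iff} use only that $Z_\alpha\in\D$ is a Borel function of $(H_\alpha,W)$ which vanishes when $S_\alpha=\infty$. Detection limits and measurement errors, the vertical coarsening of \cite{CG}, are therefore included. One puts the errors in $W$, lets $Z_\alpha$ be the degraded reading, and takes the final history as the record.

\subsection{Decisions taken at an observed event}

In Type II censoring, observation stops just after the $k$th event, at time $T_k$. If the events have an intensity, CAR(DYN) fails, since $T_k$ is predictable in $(\FF_t^*)$ and totally inaccessible in $(\Ob_t)$. This case needed a separate limiting argument in \cite{CG}. Here $S_1=T_k{+}$, and the restriction of $\delta_{S_1}$ to $[0,s]$ is determined by $X^s$, so CAR(SEQ) holds. The same is true if stopping after each event is randomized, or if an event in one component opens a window on another at $T_k{+}$.

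\section{Conclusion}

The fixed-design likelihood can be chosen once, from the model for the complete data alone, so that it is correct under every sequential mechanism. It is then determined outside a polar set. The mechanisms for which every such choice is correct are those with an observable density relative to a sequential one. The construction proves existence and is not meant as a numerical method. For response processes without right limits, Proposition \ref{tsi} shows that any sufficient condition must involve more than the compensators of the switches and the triviality of the initial information.

\appendix

\section{Proofs of Lemmas \ref{proj} and \ref{rep}}

For $i=(k,j)$ with $k\in\mathbb Z$ and $j\ge1$, let $J_i(z)$ be the time of the $j$th jump of $z$ with norm in $(2^{k-1},2^k]$. Each jump time is $J_i$ for exactly one $i$, and $J_i(z)=t$ if and only if $J_i(z^{t+})=t$. Both proofs treat four kinds of time separately: $s=\infty$; $s=J_i{+}$; $s=t$ real; and $s=t{+}$ with no jump at $t$.

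\begin{proof}[Proof of Lemma \ref{proj}]
Take the versions given by ii), and define $\kappa$ as follows.
\begin{itemize}
\item $\kappa(\nu,\infty,z)=\nu(\cdot\mid Z=z)$.
\item If $J_i(z)=t$, then $\kappa(\nu,t{+},z)=\nu(\cdot\mid J_i=t,\ Z^{J_i+}=z^{t+})$.
\item For real $t$, let $q_n=2^{-n}(\lceil2^nt\rceil-1)$. Then $\kappa(\nu,t,z)$ is the weak limit of $\nu(\cdot\mid Z^{q_n+}=z^{q_n+})$ if it exists, and $\nu$ otherwise.
\item If $\Delta z_t=0$, then $\kappa(\nu,t{+},z)$ is $\kappa(\nu,t,z)$ conditioned on $\{\Delta Z_t=0\}$ if this event has positive mass, and $\nu$ otherwise.
\end{itemize}
This map is Borel. By i), $A\{\infty\}$ is a function of $Z$, and $A\{J_i{+}\}$ is a function of $(J_i,Z^{J_i+})$. This gives \eqref{eqproj} for the first two kinds of time.

For real times, let $f$ be bounded and continuous. The c\`adl\`ag martingale $\E[f\mid\G_t]$ is the right limit of $\E[f\mid Z^{q+}]$ along dyadic $q$, so a.s. the two have the same left limits everywhere. Let $\rho$ be a predictable time, and apply iv) to a countable convergence-determining family of $f$. It follows that $\kappa(\nu,\rho,Z^\rho)$ is a conditional law of $(W,Z)$ given $\G_{\rho-}$ on $\{0\le\rho<\infty\}$. The process $\int\phi_t\,d\kappa(\nu,t,Z^t)$ is predictable by iii), so it is the predictable projection of $\phi_t$. The part of $A$ on real times is predictable by i) and iii), and iv) gives \eqref{eqproj} for this part.

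For the last kind, let $A^+$ be the part of $A$ on the times $t{+}$, viewed as a measure on the real line. It is adapted, so its continuous part $A^{+,c}$ is predictable. By i), $A\{t{+}\}=b(t,Z^{t+})$ for a finite Borel $b\ge0$. The process $b(t,Z^t)$ is predictable, and it vanishes outside the jump times of $Z$ and $A^+$. By vi),
\[
A'=A^{+,c}+\sum_tb(t,Z^t)\delta_t
\]
is a countable sum of predictable finite measures. It agrees with $A^+$ on $\{\Delta Z=0\}$.

Put $p_t=\kappa(\nu,t,Z^t)(\Delta Z_t=0)$ and $\bar\phi_t=\int\phi_{t+}\,d\kappa(\nu,t{+},Z^t)$. Both are predictable. By the result for real times, the processes $\phi_{t+}1_{\{\Delta Z_t=0\}}$ and $\bar\phi_t1_{\{\Delta Z_t=0\}}$ have the same predictable projection, namely $p_t\bar\phi_t$. They therefore have the same expected integral against $A'$, and hence against $A^+$. Since $Z^{t+}=Z^t$ when $\Delta Z_t=0$, this is \eqref{eqproj} for the last part.
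\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
We represent each part of $n$ and add the results. The sum is a.s. finite because $n$ is finite.

The part on $\{s=\infty\}$ is absolutely continuous with respect to the law of $(H,\infty,Z)$. The part on $\{s=J_i(z){+}\}$ is absolutely continuous with respect to the law of $(H,J_i{+},Z^{J_i+})$ on $\{J_i<\infty\}$. Indeed, in both cases a null subset is evanescent. Give $A$ an atom at the corresponding time, with the density as its mass.

By iii), the part on real times defines a measure on the predictable $\sigma$-field. It is well defined and countably additive because $n$ vanishes on evanescent sets. Fact v) represents it by a predictable measure, which is non-anticipating by iii).

For the last part, move the mass from $(h,t{+},z)$ to $(h,t,z)$ and call the result $n'$. Let $B$ be a set of triples $(h,t,z)$ with $z=z^t$. Then
\begin{equation}\label{null}
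n'(B)=0\quad\text{if, a.s., no $t$ satisfies both $(H,t,Z^t)\in B$ and $\Delta Z_t=0$,}
\end{equation}
because the set of the corresponding triples $(h,t{+},z)$ is evanescent. In particular $n'$ vanishes on evanescent sets, so it is represented by a predictable $A'$.

By vi), $\{p=0\}$ is covered by the graphs of countably many predictable times $\rho$, and each satisfies $P(\rho<\infty,\ p_\rho=0,\ \Delta Z_\rho=0)=0$. So by \eqref{null}, $A'$ gives no mass to $\{p=0\}$. Put the measure $p_t^{-1}1_{\{p_t>0,\ \Delta Z_t=0\}}A'(dt)$ on the times $t{+}$. It is non-anticipating, and by iv) it represents the last part of $n$.
\end{proof}

\section{Proof of Proposition \ref{dyn}}

\emph{The next switch.} Let $K_\beta$ be the record up to $V_\beta$, including $\eta_\beta$, and let $Z=R_{V_\beta+}X1_{[V_\beta,\infty)}$. Let $F$ be the conditional law of $(V_{\beta+1},\eta_{\beta+1})$ given $(K_\beta,W)$. Between $V_\beta$ and $V_{\beta+1}$ the filtration $(\FF^*_t)$ is generated by $(K_\beta,W)$. By Jacod's formula \cite{Jacod}, the $(\FF_t^*)$-compensator of $N^{\beta+1,\eta}$ is $\Lambda^\eta_{t\wedge V_{\beta+1}}$, where
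\[
\Lambda^\eta(du)=F(du,\eta)/F[u,\infty].
\]
On $(V_\beta,V_{\beta+1}]$, an $(\Ob_t)$-predictable process is a Borel function of $(K_\beta,t,Z^t)$. So CAR(DYN) gives Borel functions $a^\eta$ such that, a.s., $\Lambda^\eta_t=a^\eta(K_\beta,t,Z^t)$ for all $t\le V_{\beta+1}$. Conditioning on $(K_\beta,W)$, we see that for almost every value of this pair the equality holds at every $t$ with $F[t,\infty]>0$.

Take two such values with the same $(K_\beta,Z^t)$. Let $I$ be the interval of those $u\le t$ at which both have $F[u,\infty]>0$. The hazards agree on $I$, so the two laws agree on $I$ by product integration. If $I\ne[0,t]$, one law has mass one on $I$, and then so has the other. Hence, outside a null set,
\begin{equation}\label{pred}
\text{the restriction of $F$ to $[0,t]$ is determined by $(K_\beta,t,Z^t)$, for all $t\le\infty$.}
\end{equation}

\emph{The second half of a mark.} Let $c$ be the conditional law of $R_{V_\beta+}$ given $W$, the record strictly before $V_\beta$, and $(V_\beta,R_{V_\beta})$. We claim that $c$ does not depend on $W$.

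At index $\beta+1$, $c(m)$ is the density of $F(\cdot,(v,m))$ with respect to $\sum_{m'}F(\cdot,(v,m'))$, evaluated at time $V_{\beta+1}$ and at $v=R_{V_{\beta+1}}$. By \eqref{pred} both measures are predictable for $(K_\beta,Z)$. The density thus has a predictable version \cite[I.3.13]{JS}, and the claim follows from iii).

If $\beta$ is $0$ or a limit, then $V_\beta=S_\beta$ is predictable. The two compensators of $N^{\beta,\eta}$ are single jumps at that time, of sizes $P(\eta_\beta=\eta\mid H_{\beta-})$ and $P(\eta_\beta=\eta\mid H_{\beta-},W)$. Their equality proves the claim, and also condition (b).

\emph{Condition (a).} We argue separately on the countably many $H_\alpha$-measurable events below. On $\{S_\alpha=V_\beta{+}\}$, the variables $H_\alpha$ and $K_\beta$ carry the same information and $Z_\alpha=Z$. There $F_\alpha$ is the image of $F$ under the map which sends $(t,(v,m))$ to $(t,v)$ if $v\ne M_\alpha$, and to $(t{+},m)$ otherwise. It is non-anticipating by \eqref{pred}. On $\{S_\alpha=V_\beta<\infty\}$,
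\[
F_\alpha=\sum_{m\ne M_\alpha}c(m)\,\delta_{(V_\beta+,\,m)}+c(M_\alpha)\widetilde F,
\]
where $\widetilde F$ is the same image, computed with $R_{V_\beta+}=M_\alpha$. Here $c$ is a function of $H_\alpha$. The measure $\widetilde F$ has no mass on $[0,V_\beta{+}]$, and the value of $K_\beta$ that it uses is determined by $(H_\alpha,Z_\alpha^{V_\beta+})$. So \eqref{pred} again shows that $F_\alpha$ is non-anticipating. \qed

\section{Construction of a dominating sequential law}

\begin{Proposition}\label{dom}
If a law $P$ vanishes on the polar sets of $\mu$, there is a sequential law $Q$ with marginal $\mu$ such that $P\ll Q$ on $\Ob$.
\end{Proposition}

Lemma \ref{rep} will describe each step of $P$ by a non-anticipating measure whose total mass is random. The next lemma turns such a measure into a probability. It also bounds the resulting density under every competing rule, and this bound carries the argument through limit ordinals.

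\begin{Lemma}\label{mult}
Let $(H,W,Z)$ have law $P_H(dh)\nu_h(dw,dz)$, and let $\varepsilon>0$. Let $A$ be a non-anticipating measure on $\Tb\times\M$ whose total mass has conditional mean $1$ given $H$. There are a non-anticipating random probability $F\ll A+\delta_{(\infty,0)}$ and a Borel $l\ge0$ such that:
\begin{enumerate}
\item[(1)] $A(ds,dm)\le l(H,s,Z^s)F(ds,dm)$ a.s.;
\item[(2)] for $P_H$-almost every $h$, every random probability $F'$ which is non-anticipating under $\nu_h$ satisfies $\E_{\nu_h}\int l(h,s,Z^s)F'(ds)\le1+\varepsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Replace $A$, taken as an everywhere defined kernel, by $A+\varepsilon\delta_{(\infty,0)}$. We write $A$ also for its marginal on $\Tb$. Put
\[
Y_s=\int A\big(H,w,z;(s,\infty]\big)\,\kappa(\nu_H,s,Z^s)(dw,dz).
\]
Then $Y_s\ge\varepsilon$ on $\T$ and $Y_\infty=0$. Define
\[
B(du)=\frac{A(du)}{Y_u}\ \text{ on }\T,\qquad G_s=e^{B^c[0,s)}\prod_{u<s}(1+B\{u\}),\qquad L_s=G_s\,(Y_s+A\{s\}),
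\]
where $B^c$ is the diffuse part of $B$. The process $L$ is positive and causal, so $L_s=l(H,s,Z^s)$ for a Borel $l$. The usual product-integral identities hold, each real time now contributing two successive factors:
\begin{equation}\label{pi}
G_s=1+\int_{[0,s)}G_u\,B(du),\qquad \frac1{G_\infty}=1-\int_{\T}\frac{B(du)}{G_u(1+B\{u\})}.
\end{equation}

Fix $h$ such that the exceptional sets have $\nu_h$-null sections and $\E_{\nu_h}A[0,\infty]=1+\varepsilon$. Almost every $h$ qualifies. Expectations below are under $\nu_h$. The set $I_n=\{u\in\T:A[0,u]\le n\}$ has a causal indicator, and $A(I_n)\le n$. By Lemma \ref{proj},
\[
\E\int_{I_n}Y_u\,A(du)=\E\int_{I_n}A(u,\infty]\,A(du)\le n(1+\varepsilon).
\]
So, a.s., $Y$ and $L$ are finite $A$-almost everywhere. Put $F(ds,dm)=A(ds,dm)/L_s$. By \eqref{pi} it has mass $1-1/G_\infty$ on $\T$, and it has mass $1/G_\infty$ at $\infty$. It is therefore a non-anticipating probability, and (1) holds.

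For (2), Lemma \ref{proj} with the weight $G$ gives
\[
\E\int L_s\,F'(ds)=\E\int G_s\,A[s,\infty]\,F'(ds).
\]
Let $G^n$ be defined like $G$ from $B^n=1_{I_n}B$. Then $G^n\le e^{n/\varepsilon}$ and $G^n\uparrow G$. Fubini's theorem and \eqref{pi} give, on each path,
\[
G^n_s\,A[s,\infty]+\int_{[0,s)}G^n_u\,A(du)=A[0,\infty]+\int_{[0,s)}A(u,\infty]\,G^n_u\,B^n(du).
\]
Integrate against $F'(ds)$ and take expectations. The weight $c_u=G_u^n\,(1-F'[0,u])$ is bounded and causal. Applying Lemma \ref{proj} to $B^n$, we obtain
\begin{align*}
\E\int G^n_s\,A[s,\infty]\,F'(ds)+\E\int c_u\,A(du)&=1+\varepsilon+\E\int c_uY_u\,B^n(du)\\
&\le1+\varepsilon+\E\int c_u\,A(du).
\end{align*}
The term $\E\int c_uA(du)$ is finite and cancels. Letting $n\to\infty$ proves (2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{dom}]
Choose a countable $\gamma$ with $P(S_\gamma=\infty)=1$, and numbers $\varepsilon_\alpha>0$ with $\sum_{\alpha<\gamma}\varepsilon_\alpha<\infty$. Write $P^\alpha$ for the law of $H_\alpha$ under $P$. Let $\nu_h$ be the measures built from $\Pi_\alpha(\mu,h)$ in the proof of Theorem \ref{main}.

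\emph{Step 1: one change.} Fix $\alpha<\gamma$ and work under $P^\alpha(dh)\nu_h(dw,dz)$. Let $B$ be evanescent, and let $\mathcal N$ be a Borel null set outside which no $s$ has $(H,s,Z^s)\in B$. The set $N$ of those $h$ for which the section of $\mathcal N$ is not $\nu_h$-null is Borel and $P^\alpha$-null. Under every sequential law with marginal $\mu$, the conditional law of $(W,Z_\alpha)$ given $H_\alpha$ is $\nu_{H_\alpha}$. Hence the event
\[
\big\{H_\alpha\notin N,\ (H_\alpha,S_{\alpha+1},Z_\alpha^{S_{\alpha+1}})\in B\big\}
\]
is polar, and so it is $P$-null. Thus $P^{\alpha+1}$ vanishes on evanescent sets.

Lemma \ref{rep}, applied to each mark, represents $P^{\alpha+1}$ by a non-anticipating measure $A_\alpha$. Its total mass has conditional mean $1$, because the $h$-marginal of $P^{\alpha+1}$ is $P^\alpha$. Almost surely it is carried by the transitions allowed in section 3.1, because $P^{\alpha+1}$ is. Lemma \ref{mult} with $\varepsilon_\alpha$ now gives $F_\alpha$ and $l_\alpha$.

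Set $F_\alpha=\delta_{(\infty,0)}$ on the exceptional null set. On the $P^\alpha$-null set of exceptional $h$, set $F_\alpha=\delta_{(\infty,0)}$ and $l_\alpha=0$. Then, for \emph{every} $h$, the rule $F_\alpha$ uses only allowed transitions, it is non-anticipating under $\nu_h$, and Lemma \ref{mult}(2) holds.

\emph{Step 2: the law $Q$.} Draw $W$ from $\mu$. For $\alpha<\gamma$, draw $(S_{\alpha+1},M_{\alpha+1})$ from $F_\alpha$. When $\alpha\le\gamma$ is $0$ or a limit, draw $M_\alpha$ from a version of $P(M_\alpha\in\cdot\mid H_{\alpha-})$, taking $M_\alpha=0$ if $S_\alpha=\infty$. Finally put $S_{\gamma+1}=\infty$. Kolmogorov's extension theorem at the limit steps shows that this defines a law $Q$.

We check by induction that $Q$ is sequential. Condition (b) holds by construction. If (a) holds below $\alpha$, the sufficiency part of Theorem \ref{main} gives \eqref{post} at $\alpha$. The Borel set on which $F_\alpha$ is non-anticipating has $\nu_h$-full sections for all $h$, so it has $Q$-probability one. This is (a) at $\alpha$.

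\emph{Step 3: a polar set.} With the sequences $\alpha_n\uparrow\lambda$ fixed earlier, define functions of the histories by
\[
U_0=1,\qquad U_{\alpha+1}=U_\alpha\,l_\alpha(H_\alpha,S_{\alpha+1},Z_\alpha^{S_{\alpha+1}}),\qquad U_\lambda=\liminf_nU_{\alpha_n}.
\]
Let $Q'$ be any sequential law with marginal $\mu$. By Theorem \ref{main} and Lemma \ref{mult}(2), the factor $l_\alpha$ has conditional mean at most $1+\varepsilon_\alpha$ given $H_\alpha$. Induction and Fatou's lemma give
\[
\E_{Q'}U_\alpha\le\prod_{\beta<\alpha}(1+\varepsilon_\beta)<\infty,\qquad\alpha\le\gamma.
\]
So $\{U_\alpha=\infty\}$ is polar, and $U_\alpha$ is finite $P$-a.s.

\emph{Step 4: domination.} We show that $P^\alpha\le U_\alpha Q^\alpha$ for all $\alpha\le\gamma$, where $Q^\alpha$ is the law of $H_\alpha$ under $Q$. At $0$ the two laws are equal. The laws $P^{\alpha+1}$ and $Q^{\alpha+1}$ are the images of
\[
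P^\alpha(dh)\,\nu_h(dw,dz)\,A_\alpha(ds,dm)\quad\text{and}\quad Q^\alpha(dh)\,\nu_h(dw,dz)\,F_\alpha(ds,dm)
\]
under the same map. The successor step therefore follows from Lemma \ref{mult}(1).

At a limit $\lambda$, put $d_n=dP^{\alpha_n}/dQ^{\alpha_n}$. Then $d_n\le U_{\alpha_n}$ holds $Q$-a.s., and hence also $P$-a.s. By the martingale form of the Lebesgue decomposition, $d_n$ converges $(P+Q)$-a.s. to some $d\in[0,\infty]$, and
\[
P=d\cdot Q+P(\,\cdot\cap\{d=\infty\})\quad\text{on }\sigma(H_{\lambda-}).
\]
Since $d\le U_\lambda$, the last term vanishes by Step 3. The mark $M_\lambda$ has the same conditional law under $P$ and $Q$, so $P^\lambda\le U_\lambda Q^\lambda$.

Thus $P^\gamma\ll Q^\gamma$. As $P$ is carried by $\{S_\gamma=\infty\}$, where $H_\gamma$ determines the record, $P\ll Q$ on $\Ob$.
\end{proof}

\end{document}
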